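# Aperture Shape in Far-Field Holographic Beamforming: Unimodality and Pilot Complexity of Convex Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A holographic metasurface transceiver (HMT) can be steered with two phase-shifting parameters, which must be learned from received signal strength (RSS). Ghosh, Hanawal and Zlatanov observed that, for a rectangular surface, a suitable grid makes the mean RSS unimodal, and they based a bandit algorithm on this fact. We determine when this structure exists and how many pilots are needed, for a uniformly illuminated continuous aperture and a far-field line-of-sight channel. First, a centrally symmetric convex surface has a unimodal discretization, on an unbounded lattice with finitely many neighbours per beam, if and only if it is a polygon whose vertices lie in a lattice. Second, for every convex surface of area $A$ and width $w\ge16$, measured in wavelengths, and every peak signal-to-noise ratio $1\le\rho\le w^2$, two-parameter steering finds a half-power beam with $\Theta\big(A/(\rho\,v(\rho^{-1/2}))\big)$ pilots and no fewer. Here $v(\varepsilon)$ is the fraction of the surface covered by caps of relative area $\varepsilon$, and the constants are absolute. In this range polygons have the largest possible order, $A/(\sqrt\rho\ln 2\rho)$, and the disc, which is never unimodal, has the smallest, $A/\rho^{2/3}$. The main tool is a two-sided estimate for the distribution function of the Fourier transform of an arbitrary convex body, in every dimension.

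## I. Introduction

Millimeter wave and terahertz links offer the bandwidth that future networks need, but they require highly directional antennas. An HMT provides directivity at low cost through a dense surface of phase-shifting elements. For a far-field user the best phase profile is linear, so only its two slopes have to be learned. The learning uses pilot symbols, which take time away from data.

Ghosh, Hanawal and Zlatanov [1] posed this task as a fixed-budget bandit problem. The gain pattern of a rectangle has many sidelobes, but they showed that sampling it once per lobe gives a unimodal sequence in each parameter. Their algorithm, HoloBeam, exploits this, and its error probability decays exponentially in the budget.

Their argument uses the product-of-sincs formula for the rectangle, and it comes with no matching lower bound. This leaves two basic questions. Which surfaces have a hidden unimodal structure? Does that structure mark the surfaces that are easy to align?

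We answer both questions in the channel model of [1], with a convex surface in place of the rectangle. Our contributions are as follows.

- **Classification.** A centrally symmetric convex surface has a unimodal discretization exactly when it is a lattice polygon (Theorem 1). Squares and regular hexagons have one. Regular octagons, discs and rectangles with rounded corners have none.
- **Sidelobe law.** For every convex body, in every dimension, we find the measure of the set where its pattern exceeds a given level, up to constants that depend only on the dimension (Theorem 2).
- **Pilot complexity.** For every convex surface of width $w\ge16$ wavelengths and peak signal-to-noise ratio (SNR) $1\le\rho\le w^2$, we give an algorithm that is order-optimal among steering policies at constant error probability (Theorems 3 and 4). It uses only RSS and does not know $\rho$. The lower bound allows complex samples and known $\rho$.
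- **Comparison of shapes.** In this SNR range, every unimodal shape in the classification has the worst order of pilot complexity among convex shapes. The disc has the best (Corollary 1).

## II. Related Work

Ghermezcheshmeh et al. [2] recover the direction of a user from five noiseless pilots. Ghosh, Hanawal and Zlatanov treat noisy RSS in [3] and [1]. These works concern rectangular surfaces. Unimodal bandits were developed in [4], [5] and applied to beam alignment in [6], with unimodality as a hypothesis on the rewards.

Hierarchical and multi-armed beams [7], [8] can find a user faster, but they need more general weights than a linear phase profile. Our lower bound does not apply to them. Bounds for unrestricted adaptive sensing [9] depend on the total energy and do not see the shape of the surface.

In harmonic analysis, Podkorytov bounded the Fourier transform of a planar convex body in terms of chords near its boundary. Lower bounds for averages along rays, and the history of these estimates, are in [10], with higher-dimensional results in [11]. Sharp bounds on spherical averages are in [12]. Bampouras and Perfekt [13] use volumes of Macbeath regions as weights in Fourier inequalities. The wet part of a convex body was studied by Bárány and Larman [14]. We know of no published two-sided estimate for the distribution function that covers all convex bodies.

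Sec. III gives the model and Sec. IV the classification. Sec. V presents the algorithm, which is analysed in Sec. VI. Sec. VII compares shapes and Sec. VIII concludes. The proofs are in Sec. IX.

## III. Channel Model and Channel Estimation

### A. Channel Model

Lengths are measured in wavelengths. The HMT occupies a convex body $\Omega\subset\mathbb R^2$ of area $A=|\Omega|$ and minimal width $w$. Write $e(t)=\exp(2\pi i t)$. A user at elevation $\theta$ and azimuth $\phi$ has direction $\alpha=(\sin\theta\cos\phi,\sin\theta\sin\phi)$, which lies in the closed unit disc $\mathbb D$.

With phase-shifting parameters $\beta=(\beta_1,\beta_2)$, the point $x\in\Omega$ has weight $e(-\beta\cdot x)$. The channel is then proportional to $H(\alpha-\beta)$, where

$$H(\xi)=\frac1{|\Omega|}\int_\Omega e(\xi\cdot x)\,dx. \tag{1}$$

For a $K_x\times K_y$ rectangle this is $\operatorname{sinc}(K_x\pi\xi_1)\operatorname{sinc}(K_y\pi\xi_2)$, as in [1]. We measure pointing errors in the norm

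$$\|\xi\|=\max_{x,y\in\Omega}\xi\cdot(x-y)\ \ge\ w|\xi|.$$

### B. Channel Estimation

Each pilot gives

$$r(\beta)=\big|\sqrt G\,H(\alpha-\beta)+\zeta\big|^2,\qquad \zeta\sim\mathcal{CN}(0,\sigma^2),$$

with independent noise. The peak SNR is $\rho=G/\sigma^2$. The *gain* of $\beta$ is $|H(\alpha-\beta)|^2\le1$, and its *amplitude* is $\sqrt\rho\,|H(\alpha-\beta)|$. The mean RSS is an increasing function of the gain.

Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on the dimension.

## IV. Discretizing Phase-Shifting Parameters

### A. Unimodal Discretizations

Let $\Lambda\subset\mathbb R^2$ be a lattice of beams. Let $S=-S$ be a finite nonempty subset of $\Lambda\setminus\{0\}$. The *neighbours* of $\beta$ are the points of $\beta+S$.

**Definition 1.** The pair $(\Lambda,S)$ is a *unimodal discretization* if, for every $\alpha\in\mathbb R^2$, the gain is not identically zero on $\Lambda$, and every suboptimal $\beta\in\Lambda$ has a neighbour of strictly larger gain. A *trap* is a point $\xi\in\mathbb R^2$ with $|H(\xi)|>|H(\xi+s)|$ for all $s\in S$.

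Using the whole lattice makes the definition independent of the size of the surface, since $(\Lambda,S)$ works for $\Omega$ exactly when $(\Lambda/K,S/K)$ works for $K\Omega$.

**Theorem 1.** *Let $\Omega=-\Omega$ be a planar convex body.*

1. *If $\Omega$ is a polygon whose vertices lie in a lattice, it has a unimodal discretization.*
2. *Otherwise, every pair $(\Lambda,S)$ has traps with arbitrarily large $|\xi|$, and no pair is a unimodal discretization.*

The proof is in Sec. IX-B. Traps are strict local maxima, so allowing ties does not remove the obstruction. They also occur at physical directions. For large $K$, a user of $K\Omega$ at $\alpha=\xi/K\in\mathbb D$ makes the beam $\beta=0$ a local maximum.

### B. Problem Formulation

A policy chooses $n$ beams in $Q=[-1,1]^2$, using past observations and possibly randomness. It then outputs $\hat\beta$. Since most surfaces have no preferred grid, we judge the output by its gain.

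The *pilot complexity* $n^*(\Omega,\rho)$ is the least $n$ for which some policy attains gain at least $1/2$ with probability at least $2/3$, for every $\alpha\in\mathbb D$.

## V. Proposed Algorithm

The algorithm, *LobeZoom*, draws random beams and keeps a strong one. A strong response can only occur within a limited distance of the user, so the next batch can be drawn from a smaller region.

Assume $w\ge16$. Set $R_j=2^{-j}w/4$, and let $J$ be the last index with $R_J\ge4$.

**ALGO 1: LobeZoom**

*Input:* budget $n$, surface $\Omega$, and $\eta,\delta\in(0,1/2]$.

*Phase 1: Localization.* Make $k=\lceil4\ln(2/\delta)\rceil$ independent runs. In each run, for $j=0,\dots,J$:

1. Let $B_0=Q$, and let $B_j=\{\beta\in Q:\|\beta-b_{j-1}\|\le3R_j\}$ for $j\ge1$.
2. Draw a set $\mathcal A_j$ of $\lceil2^{-j/4}N\rceil$ independent uniform points of $B_j$.
3. Set $b_j=\mathrm{Select}(\mathcal A_j,\,1/2,\,2^{-j}/40)$.

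The run outputs $b_J$. Choose an output $b$ such that more than half of the outputs are within $\|\cdot\|$-distance $16$ of it. If there is none, choose any output.

*Phase 2: Refinement.* Let $\mathcal A$ be a maximal $\eta/4$-separated subset, in $\|\cdot\|$, of $\{\beta\in Q:\|\beta-b\|\le24\}$. Output $\hat\beta=\mathrm{Select}(\mathcal A,\eta/4,\delta/2)$.

The number of pilots is a deterministic function of $N$. We take the largest integer $N$ that fits the budget.

### A. The Baseline Algorithm: Select

Select is the Median Elimination algorithm of Even-Dar, Mannor and Mansour [15], applied to $\sqrt{r(\beta)}$. Its input is a set of beams $\mathcal A$ and numbers $\kappa,\delta\in(0,1/2]$. Put

$$\psi(a)=\mathbb E|a+Z|,\quad Z\sim\mathcal{CN}(0,1),\qquad 2\Delta=\psi(\tfrac12)-\psi(\tfrac{1-\kappa}2).$$

In round $l=0,1,\dots$, set $\Delta_l=(\Delta/4)(3/4)^l$ and $\delta_l=2^{-l-1}\delta$. Sample each surviving beam $\lceil4\Delta_l^{-2}\ln(6/\delta_l)\rceil$ times. Keep the half, rounded up, with the largest averages of $\sqrt r$. Stop when one beam remains. Neither $G$ nor $\sigma$ is needed.

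**Lemma 1.** *$\mathrm{Select}(\mathcal A,\kappa,\delta)$ uses at most $C_\kappa|\mathcal A|\ln(2/\delta)$ pilots. If the largest amplitude in $\mathcal A$ is $a^*\ge1/2$, the output has amplitude at least $(1-\kappa)a^*$ with probability at least $1-\delta$.*

The proof is in Sec. IX-C.

## VI. Analysis

Let $\Omega\subset\mathbb R^d$ be a convex body. Define the depth of a point and the *wet fraction* by

$$D(x)=\min_{\Pi\ni x}\frac{|\Omega\cap\Pi|}{|\Omega|},\qquad v(\varepsilon)=\frac{|\{x\in\Omega:D(x)\le\varepsilon\}|}{|\Omega|},$$

where $\Pi$ ranges over closed half-spaces. The function $v$ is affinely invariant, and $v(\varepsilon)=1$ for $\varepsilon\ge1/2$. With $H$ as in (1), put

$$T(\varepsilon)=|\{\xi\in\mathbb R^d:|H(\xi)|>\varepsilon\}|.$$

**Theorem 2.** *For every convex body $\Omega\subset\mathbb R^d$ and $0<\varepsilon\le1/2$,*

$$T(\varepsilon)\asymp\frac{v(\varepsilon)}{|\Omega|\,\varepsilon^2}.$$

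No smoothness or symmetry is assumed. Returning to the plane, define

$$n_0=\frac{A}{\rho\,v(\rho^{-1/2})}.$$

By Theorem 2, $1/n_0$ is the order of the area of the set of beams whose amplitude exceeds $1/2$.

**Theorem 3.** *Let $\Omega$ be convex, $w\ge16$ and $1\le\rho\le w^2$. If $n\ge C_\eta n_0\ln(2/\delta)$, then for every $\alpha\in\mathbb D$, LobeZoom outputs a beam of gain at least $1-\eta$ with probability at least $1-\delta$. The constant $C_\eta$ depends only on $\eta$.*

**Theorem 4.** *Let $\Omega$ be convex, $\rho\ge1$, and $\alpha$ uniform on $\mathbb D$. Every policy with $n$ pilots satisfies*

$$\Pr\big(|H(\alpha-\hat\beta)|^2\ge1/10\big)\le C\,\frac{n+1}{n_0}.$$

*This holds even if the policy knows $\rho$, may steer to any $\beta\in\mathbb R^2$, and observes $\sqrt G H(\alpha-\beta)+\zeta$ itself.*

The proofs are in Secs. IX-D, IX-E and IX-F.

## VII. Comparison of Aperture Shapes

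Bárány and Larman [14] proved that every planar convex body satisfies

$$\varepsilon\ln(2/\varepsilon)\lesssim v(\varepsilon)\lesssim\varepsilon^{2/3}$$

for small $\varepsilon$, and hence for $0<\varepsilon\le1$. They also showed that each polygon attains the lower order. The upper order is attained whenever the boundary contains a smooth arc of positive curvature [16]. At least one pilot is needed when $w\ge16$, so Theorems 3 and 4 give the following.

**Corollary 1.** *For every convex $\Omega$ with $w\ge16$, and $1\le\rho\le w^2$,*

$$\frac A{\rho^{2/3}}\ \lesssim\ n^*(\Omega,\rho)\ \asymp\ \frac{A}{\rho\,v(\rho^{-1/2})}\ \lesssim\ \frac A{\sqrt\rho\,\ln2\rho}.$$

*Ellipses attain the left-hand order. Every centrally symmetric convex shape with a unimodal discretization attains the right-hand order, with a constant that depends on the shape but not on its size.*

The table lists fixed shapes scaled to width $K$.

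| Shape | Unimodal discretization | Order of $n^*$ | Order at $\rho=K^2$ |
|---|---|---|---|
| Square, regular hexagon | yes | $K^2/(\sqrt\rho\ln2\rho)$ | $K/\ln K$ |
| Regular octagon | no | $K^2/(\sqrt\rho\ln2\rho)$ | $K/\ln K$ |
| Disc, square with rounded corners | no | $K^2/\rho^{2/3}$ | $K^{2/3}$ |

The octagon fails because no lattice has eightfold rotational symmetry.

For comparison, the error bound of [1] has an exponent of order $n\Delta_{\min}^2/(\sigma^4(1+3\rho)^4)$, where $\Delta_{\min}$ is the smallest gap in mean RSS between adjacent grid beams. On a $K\times K$ square, order $K$ consecutive grid beams have monotone signal powers of size $O(G/K^2)$. Thus $\Delta_{\min}\lesssim G/K^3$, and for $\rho\ge1$ that bound is informative only when $n\gtrsim\rho^2K^6$.

The targets differ: [1] seeks the best grid beam, whose gain can be as low as $(2/\pi)^4$, while Theorem 3 delivers gain $1-\eta$. Since $(2/\pi)^4>1/10$, Theorem 4 applies to both targets.

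## VIII. Conclusion and Future Work

Among centrally symmetric convex surfaces, unimodality is an arithmetic property of polygons. For $1\le\rho\le w^2$, the number of pilots is governed instead by the area of the detectable sidelobes, and polygons minimize the order of this area.

We have not optimized constants, so the results do not quantify the saving for a particular device. It remains to treat $\rho>w^2$, to extend Theorem 1 to asymmetric surfaces, and to study non-convex surfaces.

## IX. Appendix

### A. Preliminaries on Convex Bodies

We use two classical facts. A convex body $K$ with centroid $0$ satisfies $-K\subset dK$. For symmetric $K$, John's theorem gives $|K||K^\circ|\asymp1$, where $K^\circ$ is the polar body.

The unit ball of $\|\cdot\|$ is $(\Omega-\Omega)^\circ$, and the phases in (1) span an interval of length $2\pi\|\xi\|$. Hence

$$|\{\|\xi\|\le R\}|\asymp R^d/|\Omega|,\qquad |H(\xi)|\ge\cos(\pi\|\xi\|)\ \text{ for }\|\xi\|\le\tfrac12. \tag{2}$$

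In the plane, the first relation gives $A\gtrsim w^2$. Also, for $x$ uniform on $\Omega$, the density of $\xi\cdot x$ is concave on an interval of length $\|\xi\|$. Its total variation is therefore at most $4/\|\xi\|$, and integration by parts gives

$$|H(\xi)|\le1/\|\xi\|\qquad(d=2). \tag{3}$$

For the rest of this subsection, let $|\Omega|=1$ and let the centroid be $0$. For interior $x$, define

$$M_x=(\Omega-x)\cap(x-\Omega),\qquad m(x)=|M_x|,\qquad P_x=(\Omega-x)^\circ.$$

The set $x+M_x$ is the Macbeath region of $x$. Part (a) below is known [14], [17], and we include its short proof.

**Lemma 2.**

*(a) $m(x)\asymp D(x)\asymp1/|P_x|$.*

*(b) For $1\le\lambda\le1/\varepsilon$, we have $\lambda^{1/d}v(\varepsilon)\lesssim v(\lambda\varepsilon)\lesssim\lambda v(\varepsilon)$. The upper bound holds for all $\lambda\ge1$.*

*Proof.* (a) A half-space containing $x$ contains at least half of $x+M_x$, so $m\le2D$.

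Let $\xi_c$ be the centroid of $P_x$, and put $P'=P_x-\xi_c$. Then $P'\subset P_x-P_x\subset(d+1)P'$, so $|P'^\circ|\asymp1/|P_x|$. Moreover,

$$M_x^\circ=\operatorname{conv}(P_x\cup-P_x)\subset P_x-P_x,$$

so $1/|P_x|\lesssim m(x)$. Finally, if $y\in\Omega$ and $\xi_c\cdot(y-x)\ge0$, then $y-x\in P'^\circ$. Thus $D(x)\le|P'^\circ|$, which completes (a).

(b) Convexity gives $M_{\theta y+(1-\theta)y'}\supset\theta M_y$ for $y,y'\in\Omega$ and $0\le\theta\le1$. Fix $b\in\partial\Omega$ and $0<t\le t'\le1$. Put $x=(1-t)b$ and $x'=(1-t')b$. Since $x=(t/t')x'+(1-t/t')b$, we have $m(x')\le(t'/t)^dm(x)$.

For the other direction, write $x'=\theta x+(1-\theta)(-b/d)$. Here $\theta\ge1/(d+1)$, so $M_x\subset K:=(d+1)M_{x'}$. Since $t'b/d\in M_{x'}$, the body $K$ contains $\pm t'b$.

Choose a linear form $\ell$ with $\ell(b)=\max_\Omega\ell=1$. Then $M_x\subset\{|\ell|\le t\}$. The section $K\cap\{\ell=0\}$ is the largest of its parallel sections, and $K$ contains the double cone over it with apexes $\pm t'b$. Hence $m(x)\le d(t/t')|K|$.

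By (a), the function $f_b(t)=D((1-t)b)$ therefore satisfies

$$t'/t\ \lesssim\ f_b(t')/f_b(t)\ \lesssim\ (t'/t)^d,\qquad f_b(1)\asymp1. \tag{4}$$

Let $\tau_b(\varepsilon)=\sup\{t\le1:f_b(t)\le\varepsilon\}$. By (4), the set in braces contains $(0,c\tau_b(\varepsilon))$. Polar coordinates give $v(\varepsilon)\asymp\int\tau_b(\varepsilon)\,d\mu(b)$, where $\mu$ is the cone measure on $\partial\Omega$.

The first inequality in (4) gives $\tau_b(\lambda\varepsilon)\lesssim\lambda\tau_b(\varepsilon)$. The second gives $\tau_b(\varepsilon)\lesssim\varepsilon^{1/d}$, and then $\tau_b(\lambda\varepsilon)\gtrsim\lambda^{1/d}\tau_b(\varepsilon)$ when $\lambda\varepsilon\le1$. Integrating over $b$ proves (b). ∎

Let $h(\xi)=\max_{x\in\Omega}\xi\cdot x$, and define

$$\mathrm{Cap}(\xi)=\{x\in\Omega:h(\xi)-\xi\cdot x\le1\},\qquad \operatorname{cap}(\xi)=|\mathrm{Cap}(\xi)|.$$

The next lemma shows that a large cap forces large sidelobes along the corresponding ray, despite cancellation.

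**Lemma 3.** *There is a probability measure $\nu$ on $\{t\in\mathbb R:|t|\ge1\}$ such that, for every $\xi$,*

$$\ln\big(c\operatorname{cap}(\xi)\big)\le\int\ln|H(t\xi)|\,d\nu(t).$$

*Proof.* The entire function

$$f(z)=\int_\Omega\exp\big(-2\pi z(h(\xi)-\xi\cdot x)\big)\,dx$$

is bounded by $1$ for $\operatorname{Re}z\ge0$. It satisfies $|f(it)|=|H(t\xi)|$ and $f(2)\ge\exp(-4\pi)\operatorname{cap}(\xi)$. Contracting $\Omega$ towards a maximizer of $\xi\cdot x$ shows that $f(s)\le(2/s)^df(2)$ for $0<s\le2$.

Let $\omega$ be harmonic measure at $z=2$ for the domain $\{\operatorname{Re}z>0,\ |z|>1\}$. The map $z\mapsto z-1/z$ takes this domain onto the right half-plane. It shows that $\omega$ has bounded density on the semicircle and gives mass $q>0$ to the two imaginary rays.

On the semicircle,

$$|f(z)|\le f(\operatorname{Re}z)\le(2/\operatorname{Re}z)^df(2),$$

and $\ln(2/\operatorname{Re}z)$ is $\omega$-integrable there. Since $\ln|f|$ is subharmonic and bounded above,

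$$\ln f(2)\le(1-q)\ln f(2)+C+\int_{|t|\ge1}\ln|H(t\xi)|\,d\omega(it).$$

Take $\nu$ to be the restriction of $\omega/q$ to the rays. ∎

### B. Proof of Theorem 1

In this subsection, constants may depend on $\Omega$. Since $\Omega=-\Omega$, the function $H$ is real.

Suppose $\Omega$ has a side with edge vector $q$, midpoint $p$ and outer unit normal $u$. Apply the divergence theorem to the field $u\,e(z\cdot x)$, and separate this side and its opposite from the rest of the boundary. This gives

$$H(z)=\frac{|q|}{\pi A}\cdot\frac{B(z)+E(z)}{u\cdot z},\qquad B(z)=\operatorname{sinc}(\pi q\cdot z)\sin(2\pi p\cdot z). \tag{5}$$

Here $E(z)$ is a constant times the integral of $(u\cdot\mathbf n)\,e(z\cdot x)$ over the rest of the boundary, and $\mathbf n$ is the outer normal.

On each remaining arc, $u\cdot x$ is monotone and has a nonzero derivative almost everywhere. The image of arc length under $x\mapsto u\cdot x$ is therefore absolutely continuous. By the Riemann–Lebesgue lemma, $E(tu+s)\to0$ as $t\to\infty$, for each fixed $s$.

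**Proof of part 2.** Suppose the traps of some pair $(\Lambda,S)$ form a bounded set. We show that $\Omega$ is a polygon with vertices in a lattice.

*Step 1: Sides.* Let $t\to\infty$ along values with $\sin(2\pi t\,p\cdot u)=1$. By (5),

$$H(tu+s)/H(tu)\to\operatorname{sinc}(\pi q\cdot s)\cos(2\pi p\cdot s).$$

The points $tu$ are eventually not traps, so this limit has modulus $1$ for some $s\in S$. Then $q\cdot s=0$ and $2p\cdot s\in\mathbb Z$. Every side thus lies on a line

$$\{x:2s\cdot x=k\},\qquad s\in S,\ k\in\mathbb Z. \tag{6}$$

In particular, there are finitely many sides. If $\Omega$ is a polygon, each vertex solves two independent equations of the form (6). The vertices then have rational coordinates in a basis dual to a basis of $\Lambda$, so they lie in a lattice.

*Step 2: Curved arcs.* Suppose $\Omega$ is not a polygon. Its boundary then contains an open arc with no segment. This arc has countably many corners and meets the lines (6) in finitely many points. Choose a point $x_0$ on it that is neither a corner nor on these lines. Let $u$ be the outer unit normal at $x_0$. Then $x_0$ is the only maximizer of $u\cdot x$ on $\Omega$.

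The sets $t(\Omega-x_0)$ increase to a half-plane, up to its boundary. Hence $t^2\operatorname{cap}(tu)\to\infty$. By Lemma 3, $t^2|H(tu)|$ is unbounded. Choose $t_k\to\infty$ with $1\le t_k^2|H(t_ku)|\to\infty$.

As in Ekeland's variational principle, let $\xi_k$ maximize

$$|H(\xi)|\exp\big(-|\xi-t_ku|/\sqrt{t_k}\big).$$

Then $|H(\xi_k)|\ge|H(t_ku)|$ and $|\xi_k-t_ku|\le2\sqrt{t_k}\ln t_k$. The functions $G_k(z)=H(\xi_k+z)/H(\xi_k)$ satisfy

$$|G_k(z)|\le\min\{\exp(|z|/\sqrt{t_k}),\,t_k^2\}\le3+|z|^4.$$

Their spectra lie in $\Omega$, so each is reproduced by convolution with one fixed Schwartz function. They are therefore locally equicontinuous. A subsequence converges, locally uniformly and as tempered distributions, to a real function $G_\infty$ with $|G_\infty|\le G_\infty(0)=1$.

We claim that the spectrum of $G_\infty$ lies in $\{\pm x_0\}$. Let $\varphi$ be a test function vanishing near $\pm x_0$. Integrate $\varphi$ over the chords of $\Omega$ perpendicular to $\xi_k$, and view the result as a function of the height of the chord.

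Since $\xi_k/|\xi_k|\to u$, this function vanishes within a fixed distance of both extreme heights, for large $k$. At the other heights, the endpoints of the chord are convex or concave functions with uniformly bounded slopes. The derivative of the chord integral thus has uniformly bounded variation. Two integrations by parts give

$$\frac1{|H(\xi_k)|}\left|\int_\Omega\varphi(x)e(\xi_k\cdot x)\,dx\right|\le\frac{C_\varphi}{t_k^2|H(\xi_k)|}\to0.$$

This proves the claim.

A bounded function with spectrum in $\{\pm x_0\}$ is a combination of $e(\pm x_0\cdot z)$. Since $G_\infty$ is real and maximal at $0$, it equals $\cos(2\pi x_0\cdot z)$. By the choice of $x_0$, we have $|G_\infty(s)|<1$ for every $s\in S$. So $\xi_k$ is a trap for all large $k$ in the subsequence, a contradiction.

*Step 3: Far traps rule out unimodality.* For a unimodal discretization, $\max_{\beta\in\Lambda}|H(\alpha-\beta)|$ is positive, continuous and periodic in $\alpha$. It is therefore bounded below. By (3), a sufficiently distant trap is suboptimal, which contradicts Definition 1.

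**Proof of part 1.** After a linear change of coordinates, the vertex set $V$ lies in $\mathbb Z^2$. For each pair of opposite sides, with edge vector $q_k$, put $\ell_k(\xi)=q_k\cdot\xi$. The standard vertex formula [18], obtained by evaluating the boundary integral, is

$$H(\xi)=\sum_{x\in V}c_x(\xi)e(x\cdot\xi),\qquad c_x(\xi)=\frac{\gamma_x}{\ell_{k(x)}(\xi)\,\ell_{k'(x)}(\xi)}. \tag{7}$$

Here $k(x),k'(x)$ index the sides at $x$, each $\gamma_x$ is nonzero, and the formula holds when no denominator vanishes.

Take $\Lambda=N^{-1}\mathbb Z^2$ and $S=\{s\in\Lambda:0<|s|\le R+1\}$. We choose $N$ large, then $L$ large, then $\theta$ small, and then $R$ large.

Suppose that $t=|\xi|$ is sufficiently large and that $|H(\xi+s)|\le|H(\xi)|$ for all $s\in S$. Relabel the sides so that $y=|\ell_1(\xi)|$ is the smallest of the numbers $|\ell_k(\xi)|$. All the others are of order $t$, since the forms are pairwise independent. We derive a contradiction in each of two cases.

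*Case 1: $y\ge L$.* For $s\in\Lambda\cap[0,1)^2$,

$$H(\xi+s)=\sum_xc_x(\xi)e(x\cdot\xi)e(x\cdot s)+O\big(1/(y^2t)\big).$$

For large $N$ the vertices are distinct modulo $N$. The mean square of the sum over these $s$ is then $\sum_x|c_x(\xi)|^2\asymp(yt)^{-2}$. Since no step improves on $\xi$, large $L$ gives $|H(\xi)|\gtrsim1/(yt)$.

Freeze the phases in (7) by setting

$$\Psi(z)=\ell_1(z)\sum_xc_x(z)e(x\cdot\xi).$$

Then $H=\Psi/\ell_1$ on $\xi+\mathbb Z^2$, wherever (7) holds. The function $\Psi$ is homogeneous of degree $-1$, its derivatives of order $j$ near $\xi$ are $O(t^{-1-j})$, and $|\Psi(\xi)|\gtrsim1/t$. Thus $g=\nabla\ln|\Psi|(\xi)$ satisfies $|g|\lesssim1/t$ and $g\cdot\xi=-1$. For $s\in S\cap\mathbb Z^2$ with $\ell_1(\xi+s)\ne0$,

$$\ln\left|\frac{H(\xi+s)}{H(\xi)}\right|=g\cdot s-\ln\left|1+\frac{\ell_1(s)}{\ell_1(\xi)}\right|+O(|s|^2/t^2). \tag{8}$$

If $y\le\theta t$, choose a signed unit coordinate vector $s$ with $-1/2\le\ell_1(s)/\ell_1(\xi)\le-1/y$. Then (8) is at least $1/(\theta t)-C/t$, which is positive for small $\theta$.

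If $y>\theta t$, choose $s\in\mathbb Z^2$ within distance $1$ of $-R\xi/t$. Then (8) is at least

$$\frac{2R-C/\theta}{t}-O_{R,\theta}(t^{-2}),$$

which is positive for large $R$ and $t$. In both subcases a step improves on $\xi$.

*Case 2: $y<L$.* Use (5) with $q=q_1$. Within bounded distance of $\xi$, the term $E(z)$ is a linear combination of the functions $e(x\cdot z)/\ell_k(z)$ with $x\in V$ and $k\ne1$. So $E=O(1/t)$, and a fixed integer step changes it by $O(1/t^2)$.

The function $B$ is Lipschitz. It has modulus $1$ along an arithmetic progression on the line $\mathbb Ru$, and $\xi$ is within distance $O(L)$ of that progression. For large $N$ and $R$, some $s\in S$ therefore has $|B(\xi+s)|\ge1/2$. Since this step does not improve on $\xi$, (5) gives $|B(\xi)|\ge1/4$.

Now let $s$ be a primitive integer vector parallel to $u$, with its sign chosen to reduce $|u\cdot\xi|$. We have $q\cdot s=0$ and $p\cdot s\in\mathbb Z$, so $B$ is unchanged. The numerator in (5) changes by a relative amount $O(1/t^2)$. The modulus of the denominator falls by a relative amount of order $1/t$. This step improves on $\xi$, a contradiction.

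Thus every $\xi$ outside a fixed ball has a strictly better neighbour. For large $N$, (2) shows that $\max|H|\ge1/2$ on every coset of $\Lambda$. By (3), the maximizers also lie in a fixed ball. Enlarge $S$ so that each remaining point is a neighbour of the maximizers in its coset. The resulting discretization is unimodal. ∎

### C. Proof of Lemma 1

For a beam of amplitude $a$, the variable $\sqrt r/\sigma$ has the law of $|a+Z|$. By Gaussian concentration, an average of $t$ samples differs from $\psi(a)$ by more than $x$ with probability at most $2\exp(-tx^2)$.

Call a beam *inaccurate* in round $l$ if this error exceeds $\Delta_l/2$. Each beam is inaccurate with probability at most $\delta_l/3$. By Markov's inequality, with probability at least $1-\delta_l$ the best survivor is accurate and fewer than half of the survivors are inaccurate. In that event, either the best survivor is kept, or an accurate beam with at least its average is kept. The best surviving value of $\psi$ then falls by at most $\Delta_l$.

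With probability at least $1-\delta$, the total loss is thus at most $\sum_l\Delta_l=\Delta$. The function $\psi$ is convex and strictly increasing on $[0,\infty)$. So $\psi(a^*)-\psi((1-\kappa)a^*)\ge2\Delta$ for $a^*\ge1/2$, which proves the amplitude bound.

Round $l$ has at most $2^{1-l}|\mathcal A|$ beams. The number of pilots is therefore at most $C_\kappa|\mathcal A|\sum_l(8/9)^l\big(l+\ln(2/\delta)\big)$. ∎

### D. Proof of Theorem 2

By affine invariance, assume that $|\Omega|=1$ and that the centroid is $0$.

**Upper bound.** We build a partition of unity on Macbeath regions, following the usual construction for slowly varying metrics [19, Sec. 1.4].

If $y=x+ta$ with $a\in M_x$ and $0\le t<1$, then

$$(1-t)M_x\subset M_y\subset(1+t)M_x. \tag{9}$$

The first inclusion follows from convexity of $M_x$. For the second, if $b\in M_y$, then

$$x\pm\frac b{1+t}=\frac{(y\pm b)+t(x-a)}{1+t}\in\Omega.$$

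Choose a maximal family of interior points $x_j$ for which the sets $x_j+M_j/20$ are disjoint, where $M_j=M_{x_j}$. By (9), the sets $x_j+M_j/8$ cover the interior of $\Omega$. If two of the sets $x_j+M_j/2$ meet, each of the two bodies $M_j$ lies in three times the other. By comparing volumes, each such set meets only a bounded number of the others.

Take smooth bumps equal to $1$ on $x_j+M_j/8$ and supported in $x_j+M_j/2$, and divide them by their sum. This gives a nonnegative partition of unity $(\varphi_j)$. The bumps can be chosen so that, in coordinates where the John ellipsoid of $M_j$ is the unit ball, the derivatives of $\varphi_j$ of each order are uniformly bounded. Rapid Fourier decay in these coordinates gives

$$\int|\widehat\varphi_j|^{1/2}\lesssim m(x_j)^{-1/2}.$$

Let $g$ be the finite sum of the $\varphi_j$ with $m(x_j)>\varepsilon$. By Lemma 2(a), the function $1_\Omega-g$ lies between $0$ and the indicator of $\{D\le C\varepsilon\}$. Plancherel's theorem and Lemma 2(b) give

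$$\int|H-\widehat g|^2\lesssim v(\varepsilon),$$

with the sign convention of (1). Next, by subadditivity of the square root and disjointness of the sets $x_j+M_j/20$,

$$\int|\widehat g|^{1/2}\lesssim\sum_{m(x_j)>\varepsilon}m(x_j)^{-1/2}\lesssim\int_{D\ge c\varepsilon}D^{-3/2}\lesssim\sum_{k\ge0}(2^k\varepsilon)^{-3/2}\,2^kv(\varepsilon)\lesssim\frac{v(\varepsilon)}{\varepsilon^{3/2}}.$$

Apply Markov's inequality to $H-\widehat g$ and to $\widehat g$ at level $\varepsilon/2$. This yields

$$T(\varepsilon)\lesssim v(\varepsilon)/\varepsilon^2\qquad(0<\varepsilon\le1). \tag{10}$$

**Lower bound.** We first show that many frequencies have large caps. By Lemma 2(b), there is $L=L(d)$ with $v(L\varepsilon)\ge2v(\varepsilon)$ for $\varepsilon\le1/L$. The set $X=\{\varepsilon<D\le L\varepsilon\}$ then has volume at least $v(\varepsilon)$.

Fix $x\in X$. Write a minimizing half-space for $D(x)$ as $\{y:\xi_0\cdot(y-x)\ge0\}$, scaled so that $h(\xi_0)-\xi_0\cdot x=1$. Consider any $\xi=(\xi_0+\xi_1)/2$ with $\xi_1\in P_x$.

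Since $\xi\in P_x$, we have $x\in\mathrm{Cap}(\xi)$. Hence $\operatorname{cap}(\xi)\ge D(x)>\varepsilon$. If $y\in\mathrm{Cap}(\xi)$, then $\xi\cdot(y-x)\ge-1$ and $\xi_1\cdot(y-x)\le1$, so $\xi_0\cdot(y-x)\ge-3$. Thus $\mathrm{Cap}(\xi)\subset\mathrm{Cap}(\xi_0/4)$. Contraction by the factor $1/4$ towards a maximizer of $\xi_0\cdot y$ maps the latter set into $\mathrm{Cap}(\xi_0)$. Therefore $\operatorname{cap}(\xi)\le4^dD(x)$.

Now compute in two ways the measure of

$$Y=\{(x,\xi):x\in\mathrm{Cap}(\xi),\ \varepsilon<\operatorname{cap}(\xi)\le4^dL\varepsilon\}.$$

Its section at each $x\in X$ has measure at least $2^{-d}|P_x|\gtrsim1/\varepsilon$. Its section at each $\xi$ has measure $O(\varepsilon)$, and is empty unless $\operatorname{cap}(\xi)>\varepsilon$. Hence

$$|\{\operatorname{cap}>\varepsilon\}|\gtrsim v(\varepsilon)/\varepsilon^2\qquad(\varepsilon\le1/L). \tag{11}$$

By Lemma 3, there is $C_1\ge1$ such that $\operatorname{cap}(\xi)>C_1\varepsilon$ implies

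$$1\le\int\ln^+\big(|H(t\xi)|/\varepsilon\big)\,d\nu(t).$$

Integrate over $\xi$, using $|t|^{-d}\le1$ and (11). For $\varepsilon\le1/(C_1L)$, we obtain

$$\frac{v(\varepsilon)}{\varepsilon^2}\lesssim\int\ln^+\frac{|H(\xi)|}\varepsilon\,d\xi=\int_\varepsilon^1T(s)\frac{ds}s.$$

By (10) and Lemma 2(b), $T(s)\lesssim v(\varepsilon)/(\varepsilon s)$ for $s\ge\varepsilon$. For any $\lambda>1$, the last integral is therefore at most

$$T(\varepsilon)\ln\lambda+\frac C\lambda\cdot\frac{v(\varepsilon)}{\varepsilon^2}.$$

A large constant $\lambda$ absorbs the second term, which gives $T(\varepsilon)\gtrsim v(\varepsilon)/\varepsilon^2$. For the remaining $\varepsilon\le1/2$, (2) gives $T(\varepsilon)\ge T(1/2)\gtrsim1$. ∎

### E. Proof of Theorem 3

Put $\varepsilon=\rho^{-1/2}\in[1/w,1]$, so that $n_0=A\varepsilon^2/v(\varepsilon)$. Lemma 2(b) and $A\gtrsim w^2$ give

$$\sqrt w\lesssim\frac1{v(1/w)}\lesssim\frac{\varepsilon w}{v(\varepsilon)}\le\frac{\varepsilon^2w^2}{v(\varepsilon)}\lesssim n_0. \tag{12}$$

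Call batch $j$ *successful* if $\|\alpha-b_j\|\le R_j$. Define

$$\varepsilon_j=\max\{\varepsilon/2,\,2/R_j\}\le\tfrac12,\qquad\Gamma_j=\{\xi:|H(\xi)|>\varepsilon_j\}.$$

By (3), each $\xi\in\Gamma_j$ has $\|\xi\|\le R_j/2$, and hence $|\xi|\le1/8$.

At most one coordinate of $\alpha$ exceeds $1/\sqrt2$ in modulus. So at least one of $\alpha\pm\xi$ lies in $Q$. Since $\Gamma_j=-\Gamma_j$, the set $(\alpha+\Gamma_j)\cap Q$ has area at least $T(\varepsilon_j)/2$. This set lies in $B_j$ if $j=0$ or if batch $j-1$ was successful. In that event, each draw lands in it with probability at least

$$p_j=\frac{T(\varepsilon_j)}{2|B_j|}.$$

We claim that

$$1/p_j\lesssim2^{-j/2}n_0. \tag{13}$$

For $j=0$, we have $|B_0|=4$ and $\varepsilon/2\le\varepsilon_0\le8\varepsilon$, so Theorem 2 and Lemma 2(b) give the claim. For $j\ge1$, Theorem 2 and (2) give $1/p_j\lesssim R_j^2\varepsilon_j^2/v(\varepsilon_j)$. There are two possibilities.

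- If $\varepsilon_j=\varepsilon/2$, this is $\lesssim4^{-j}w^2\varepsilon^2/v(\varepsilon)$.
- If $\varepsilon_j=2/R_j=2^{j+3}/w$, this is $\lesssim2^{-j/2}/v(1/w)$, by Lemma 2(b).

In both cases (12) proves (13).

Suppose some draw lands in $\alpha+\Gamma_j$. Its amplitude exceeds $\sqrt\rho\,\varepsilon_j\ge1/2$. By Lemma 1, except with probability $2^{-j}/40$,

$$|H(\alpha-b_j)|>\varepsilon_j/2\ge1/R_j.$$

Batch $j$ is then successful, by (3). If $N\ge C_2n_0$ for a large absolute constant $C_2$, a run therefore fails with probability at most

$$\sum_{j\ge0}\Big[\exp\big(-c\,2^{j/4}N/n_0\big)+2^{-j}/40\Big]\le\frac1{10}.$$

A successful run ends within distance $R_J<8$ of $\alpha$. By Hoeffding's inequality, more than half of the runs succeed, except with probability $\exp(-0.32k)\le\delta/2$. In that event an output $b$ with the required property exists. Any such $b$ is within distance $16$ of a successful output, so $\|\alpha-b\|\le24$.

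The set $\mathcal A$ in Phase 2 has $O(\eta^{-2})$ points, and one of them is within distance $\eta/4$ of $\alpha$. By (2), that point has $|H|\ge\cos(\pi\eta/4)\ge1-\eta/4$. By Lemma 1, except with probability $\delta/2$, the final gain is at least $(1-\eta/4)^4\ge1-\eta$.

It remains to check the budget. Take $N=\lceil C_2n_0\rceil$. By (12), $N\ge2^{J/4}$ when $C_2$ is large. One run then costs at most

$$C\sum_{j=0}^J(j+1)\lceil2^{-j/4}N\rceil\lesssim n_0$$

pilots. Phase 2 costs $O_\eta(\ln(2/\delta))$ pilots. So this value of $N$ fits any budget $n\ge C_\eta n_0\ln(2/\delta)$, and the algorithm uses a value at least as large. ∎

### F. Proof of Theorem 4

Normalize the observations to $\sqrt\rho H(\alpha-\beta_t)+Z_t$, where $Z_t\sim\mathcal{CN}(0,1)$. Put $\varepsilon=\rho^{-1/2}$. Consider three laws for the interaction:

- $\mathbb P_\alpha$ is the true law.
- $\mathbb P'_\alpha$ replaces the signal by zero whenever $|H(\alpha-\beta_t)|>\varepsilon$.
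- $\mathbb P_0$ has no signal at all.

Let $\mathcal E_\alpha$ be the event that some pilot has $|H(\alpha-\beta_t)|>\varepsilon$, or that $|H(\alpha-\hat\beta)|>1/4$. It contains the event in the theorem. With common noise and randomization, the first two interactions agree until such a pilot is chosen. Hence $\mathbb P_\alpha(\mathcal E_\alpha)=\mathbb P'_\alpha(\mathcal E_\alpha)$.

The squared Hellinger distance is at most the Kullback–Leibler divergence, so

$$\Big(\sqrt{\mathbb P'_\alpha(\mathcal E_\alpha)}-\sqrt{\mathbb P_0(\mathcal E_\alpha)}\Big)^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P'_\alpha).$$

Consequently,

$$\mathbb P_\alpha(\mathcal E_\alpha)\le2\,\mathbb P_0(\mathcal E_\alpha)+2\,\mathrm{KL}(\mathbb P_0\|\mathbb P'_\alpha). \tag{14}$$

Under $\mathbb P_0$, the beams and the output do not depend on $\alpha$. By the union bound and (10),

$$\int_{\mathbb D}\mathbb P_0(\mathcal E_\alpha)\,d\alpha\le nT(\varepsilon)+T(1/4)\lesssim\frac n{n_0}+\frac1A\lesssim\frac{n+1}{n_0}.$$

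The last step uses $v(\varepsilon)\gtrsim\varepsilon\ge\varepsilon^2$, which follows from Lemma 2(b).

By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P'_\alpha)=\rho\,\mathbb E_0\sum_{t=1}^n|H(\alpha-\beta_t)|^2\,1\{|H(\alpha-\beta_t)|\le\varepsilon\}.$$

Lemma 2(b) gives $v(s)\lesssim(s/\varepsilon)^{1/2}v(\varepsilon)$ for $s\le\varepsilon$. Together with (10), this yields

$$\int_{\mathbb D}\mathrm{KL}(\mathbb P_0\|\mathbb P'_\alpha)\,d\alpha\le n\rho\int_0^\varepsilon2sT(s)\,ds\lesssim\frac{n\rho}A\int_0^\varepsilon v(s)\frac{ds}s\lesssim\frac n{n_0}.$$

Averaging (14) over $\mathbb D$ completes the proof. ∎
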